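# The Forward-Sampling RRT Is Asymptotically Optimal for Systems with Transition Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rapidly-exploring random tree (RRT) with which the planner BOIDP of Wang, Jegelka, Kaelbling and Lozano-Pérez samples states. At iteration $n$, it simulates $m_n$ random transitions from the vertex nearest to a random target and keeps the outcome closest to the target. It never reads a cost or rewires an edge, and such trees are commonly regarded as suboptimal. We prove that (1) if transitions have a density and $m_n$ is bounded, the tree is asymptotically optimal for every measurable path cost, from almost every start; (2) optimality is lost when $m_n$ reaches order $\log\log n$, and completeness when it reaches order $\log n$, with exact criteria for both; and (3) in regular problems, $n$ iterations are equivalent at any fixed depth to a blind search tree of width $\Theta(\log n)$. The first result also covers accessible analytic systems without noise, provided each edge has enough control segments. An example shows that the density assumption cannot be removed.

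## 1 Introduction

A robot that pushes an object usually cannot compute an action that takes it to a prescribed state. It can only try actions in a model and see where they lead. BOIDP [18] therefore grows its state set with an RRT that samples both actions and outcomes. The number of samples per extension is left to an unspecified stopping criterion. The planner keeps the vertices of the tree and discards its edges.

In this paper, we ask how good the discarded paths are, and how the answer depends on the stopping criterion. The expected answer is that they remain suboptimal forever, as Karaman and Frazzoli [6] proved for the RRT that steers toward its targets.

We show that they converge to the optimum. Whenever transitions have a density, no vertex can be permanently shielded from the targets by its neighbors. Each vertex is expanded infinitely often, and each expansion is a fresh chance to take a good step. No continuity of the dynamics, obstacles or cost is needed.

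Trying more transitions per extension makes the tree imitate steering. We determine exactly how much of this it can tolerate:

| Trials at iteration $n$ | Completeness guaranteed | Optimality guaranteed |
|---|---|---|
| $o(\log\log n)$ | yes | yes |
| at least $c\log\log n$, but $o(\log n)$ | yes | no |
| at least $c\log n$ | no | no |

We also determine the speed of convergence. For a nondegenerate planar problem the cost gap is of order $1/\log n$, which is hard to distinguish from a positive limit in simulation. Finally we apply the results to pushing and to the pendulum, and give examples showing that the hypotheses are needed.

## 2 Related Work

**Suboptimality of RRTs.** The RRT is due to LaValle and Kuffner [12]. Its suboptimality with steering was established in [6, 15]. A preliminary version of [6] asserted that the root is expanded only finitely often [5, Lemma 26]; the journal proof shows instead that late branches of the root stay short. Vertex degrees are also used to argue against optimality in [1].

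The conclusion is routinely carried over to random forward propagation. Kleinbort et al. contrast that RRT with the optimal tree that selects vertices uniformly [9, Sec. II-A], and describe it as non-optimal in [8]. A recent account credits it only with completeness [2]. Thm. 1 shows that the conclusion does not carry over. Thm. 2 locates the point at which it becomes true.

**Optimal planning by forward propagation.** Existing guarantees change the selection rule. They use uniform selection [13, 16], selection by cost [13], or nearest neighbors in a state-cost space [3, 8], recently including belief spaces [20]. These analyses assume Lipschitz dynamics. We keep the original selection rule and allow measurable dynamics. The passage from infinitely many expansions to optimality is the idea used for uniform selection in [13, 16]; our contribution to Thm. 1 is the proof that nearest-neighbor selection supplies those expansions. Cost-aware methods remain much faster.

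**Completeness.** Kunz and Stilman [11] showed that always choosing the best input can destroy completeness. Kleinbort et al. [9] proved completeness with one random input and proposed relaxing their Lipschitz assumption. Claim 1.1 of [18] addresses termination of the present sampler using continuity. Thm. 1 needs no continuity, and Thm. 2(b) interpolates between one random input and the best input.

**Random trees.** Logarithmic degrees are familiar for nearest-neighbor trees on independent points [14]. Here the positions of the points depend on the tree. The comparison tree in Thm. 3 is a random-action version of the sparse sampling tree [7].

## 3 Problem formulation

Let $S\subset\mathbb R^d$ be compact, with Lebesgue measure $|S|>0$. Distances are Euclidean, $B(x,r)$ is the open ball, and $\omega=|B(0,1)|$. We are given a compact action space $A$, a start $s_0\in S$, and a Borel goal region $\mathcal G\subset S$.

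A *trial* from $s$ draws a uniform action $a$ and then a next state $s'$ from the transition model. It *fails* if $s'\notin S$ or the motion collides with an obstacle. Otherwise it yields a *step* $(a,s')\in Z=A\times S$. Let $P(s,\cdot)$ be the resulting sub-probability measure on $Z$, assumed measurable in $s$. For $E\subset S$ we abbreviate $P(s,A\times E)$ to $P(s,E)$. Our basic assumption is

$$P(s,E)=\int_E k(s,s')\,ds'\quad\text{for a measurable function }k. \tag{D}$$

This holds in the setting of [18], where $k$ is the transition density multiplied by the indicator of no collision and averaged over actions.

A *path* is a finite sequence of steps from $s_0$. Let $P^K$ be the sub-probability law on $Z^K$ of $K$ consecutive trials, restricted to the event that all succeed. A *cost* is any measurable map $J$ from paths to $(-\infty,\infty]$ that equals $\infty$ on paths not ending in $\mathcal G$. The optimal cost is

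$$J^*=\inf\{c:\ P^K(J<c)>0\text{ for some }K\}.$$

For a stochastic system, $J^*$ is a best-case value over both actions and outcomes. This is the kind of optimistic value used to initialize heuristic search. Our results concern paths, and make no claim about the closed-loop policy of BOIDP.

## 4 The forward-sampling RRT

Alg. 1 is the interior-state sampler of [18, Alg. 3], run indefinitely and with its edges recorded. The stopping criterion is a deterministic sequence of positive integers $m_n$. With $m_n=1$ and deterministic dynamics, it is the kinodynamic RRT of [9].

> **Algorithm 1.** Start from the tree $T_0$ with the single vertex $V_0=s_0$. For $n=1,2,\dots$:
>
> 1. Draw a target $X_n$ uniformly from $S$.
> 2. Let $v$ be the vertex nearest to $X_n$. We say that $v$ is *expanded*.
> 3. Run $m_n$ independent trials from $v$.
> 4. If all fail, set $V_n=\dagger$ and add nothing. Otherwise let $V_n$ be the successful outcome nearest to $X_n$, and attach it to $v$ by the corresponding step.
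>
> Ties are broken by the smallest index.

Let $J_n$ be the least cost of a path from the root in $T_n$. The sampler is *asymptotically optimal* if $J_n\to J^*$ almost surely.

Write $\mathcal F_n$ for the history through iteration $n$. We use three elementary facts.

**(F1)** Given $\mathcal F_{n-1}$ and $X_n$, the probability that a step in $E\subset Z$ is added lies between $P(v,E)^{m_n}$ and $m_nP(v,E)$. In particular, under (D), the law of a new vertex is absolutely continuous and the vertices are almost surely distinct.

**(F2)** If all other vertices are at distance at least $R$ from $v$, every target in $B(v,R/2)$ expands $v$.

**(F3)** Let $H_n\in\mathcal F_n$ and $p_n=\Pr(H_n\mid\mathcal F_{n-1})$. Almost surely, finitely many $H_n$ occur if $\sum p_n<\infty$, and otherwise $\sum_{i\le n}\mathbf 1_{H_i}\sim\sum_{i\le n}p_i$. This is Lévy's form of the Borel–Cantelli lemmas [19, Sec. 12.15].

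## 5 Theoretical analysis

Thm. 1 establishes optimality, Thm. 2 characterizes the admissible numbers of trials, and Thm. 3 gives the rate.

### 5.1 Optimality without rewiring

**Theorem 1 (Asymptotic optimality).** *Assume (D) and $\sup_n m_n<\infty$. For every $s_0$ outside a Lebesgue-null subset of $S$, almost surely every vertex is expanded infinitely often. For each such $s_0$, the sampler is asymptotically optimal for every cost.*

*Proof.* The proof has three parts: (1) a fixed sequence of points can shield only a null set of locations; (2) a vertex that is no longer expanded has no influence on later vertices, so the first part applies to it; (3) infinitely many expansions produce every set of paths of positive measure.

**Claim 1.1:** Let $C_N\subset C_{N+1}\subset\cdots$ be nonempty subsets of $S$ with $\#C_n\le n$. Put $r_n(y)=\operatorname{dist}(y,C_n)$. For almost every $y\in S$,

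$$\sum_{n\ge N}|S\cap B(y,r_n(y)/2)|=\infty.$$

**Proof of Claim 1.1:** Almost every $y\in S$ is a Lebesgue density point of $S$. For such $y$ there is $c_y>0$ with $|S\cap B(y,r/2)|\ge c_yr^d$ for all $r\le\operatorname{diam}S$. If the sum is finite, then $\sum r_n(y)^d<\infty$. Since $r_n(y)$ is nonincreasing, this gives $nr_n(y)^d\to0$.

For $\eta>0$, the set $Y_n=\{y:nr_n(y)^d\le\eta\}$ is covered by at most $n$ balls of volume $\omega\eta/n$. Fatou's lemma gives $|\liminf_nY_n|\le\omega\eta$. Every density point with a finite sum belongs to $\liminf_nY_n$, and $\eta$ is arbitrary. Q.E.D.

**Claim 1.2:** For almost every $s_0$, almost surely every vertex is expanded infinitely often.

**Proof of Claim 1.2:** Draw $s_0$ uniformly from $S$. Let $\mu$ be Lebesgue measure on $S$ plus a unit mass at $\dagger$. By (F1), the joint law of $(V_0,\dots,V_N)$ is absolutely continuous with respect to $\mu^{\otimes(N+1)}$. The law of the subsequent vertices and expansions depends on the past only through this vector.

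Fix $i\le N$, and fix arbitrary values for all coordinates except $V_i$. For $y\in S$, let $g(y)$ be the probability that vertex $i$ is never expanded after time $N$, starting from the configuration with $V_i=y$. We show that $g=0$ almost everywhere.

This is immediate if there is no other vertex. Otherwise, run the sampler from time $N$ with vertex $i$ deleted, and let $C_n$ be its vertex set. Then $\#C_n\le n$, and the law of this run does not depend on $y$. The original run can use the same targets and trials until vertex $i$ is next expanded. By (F2),

$$g(y)\le\Pr\big(X_{n+1}\notin B(y,r_n(y)/2)\text{ for all }n\ge N\big),$$

where the probability refers to the run with the vertex deleted. Claim 1.1 applies to each realization of that run. By Fubini's theorem, for almost every $y$ the conditional probabilities $|S\cap B(y,r_n(y)/2)|/|S|$ almost surely have an infinite sum. Thus $g(y)=0$ by (F3).

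Integrating against the absolutely continuous law of $(V_0,\dots,V_N)$, the probability that vertex $i$ exists and is never expanded after $N$ is zero. Take the union over $i$ and $N$, and apply Fubini's theorem to $s_0$. Q.E.D.

**Claim 1.3:** For a start as in Claim 1.2, let $\Gamma\subset Z^K$ be measurable. The tree eventually contains a path in $\Gamma$ with probability one if $P^K(\Gamma)>0$, and with probability zero otherwise.

**Proof of Claim 1.3:** Suppose $P^K(\Gamma)>0$. Call a path of length $j\le K$ *viable* if $K-j$ further trials complete it to a member of $\Gamma$ with positive probability. The empty path is viable.

If a viable path of length $j<K$ ends at a vertex $v$, the set $E$ of steps that keep it viable has $P(v,E)>0$. By Claim 1.2 and (F3), the conditional probabilities of expanding $v$ have an infinite sum. By (F1), each expansion adds a step in $E$ with probability at least $P(v,E)^{\sup_n m_n}$. So $v$ almost surely acquires such a step, by (F3). Induction gives a viable path of length $K$, which lies in $\Gamma$.

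Conversely, fix $n_1<\dots<n_K$. Applying the upper bound in (F1) from the last step backward, the vertices born at these times form a path in $\Gamma$ with probability at most $P^K(\Gamma)\prod_jm_{n_j}$. There are countably many choices of times. Q.E.D.

Apply Claim 1.3 to the sets $\{J<c\}\cap Z^K$, for rational $c$ and all $K$. This gives $J_n\downarrow J^*$. ∎

Taking $J=0$ on paths that end in $\mathcal G$ shows that the sampler reaches the goal whenever a sequence of random trials can. The density in (D) may also come entirely from the random action.

**Corollary 1 (Deterministic systems).** *Consider $\dot x=f(x,u)$ with $f$ real analytic, solutions defined for all positive times, and $u$ in a compact convex set $U$ with nonempty interior. Suppose the Lie algebra generated by $\{f(\cdot,u):u\in U\}$ has rank $d$ throughout $S$. Let an action consist of $d$ constant-control segments $(u_i,t_i)\in U\times[0,T_{\max}]$, and let $m_n$ be bounded.*

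*For almost every $s_0$ the following holds. Let $J$ be the integral of a continuous running cost. Let $\pi$ be a trajectory from $s_0$ with piecewise constant control that stays in the interior of the free space and ends in the interior of $\mathcal G$. Then $\lim_nJ_n\le J(\pi)$ almost surely.*

*One segment per action suffices if, from every state, its endpoint map has rank $d$ at some interior pair $(u,t)$.*

*Proof.* We use Krener's lemma [10; 17, Sec. 4.2]. If a family of smooth vector fields has Lie rank $d$ at $s$, it contains $g_1,\dots,g_d$ such that

$$(t_1,\dots,t_d)\mapsto e^{t_dg_d}\circ\cdots\circ e^{t_1g_1}(s)$$

has nonsingular derivative at some arbitrarily small positive times. Brackets depend continuously on the controls, so we may apply this to controls in the interior of $U$.

The endpoint map from $s$ is analytic on the connected interior of $A$, and some $d\times d$ minor of its derivative is not identically zero. It is therefore a submersion almost everywhere, so preimages of null sets are null. This proves (D). The same reasoning applies to one segment under the stated rank condition.

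Subdivide $\pi$ into segments of duration in $(0,T_{\max})$, with the number of segments a multiple of $d$. By continuous dependence, all nearby action sequences are collision-free, reach $\mathcal G$, and have nearly the same cost. They form a set of positive measure, so $J^*\le J(\pi)$. Apply Thm. 1. ∎

This is the same class of comparison trajectories as in the guarantee for the state-cost RRT in [8, Thm. 1].

### 5.2 The number of trials per extension

**Theorem 2 (Exact thresholds).** *Let $(m_n)$ be nondecreasing.*

*(a) The sampler is asymptotically optimal for every problem with bounded $k$, every interior start and every cost if and only if*

$$\sum_n\frac{\theta^{m_n}}{n}=\infty\quad\text{for every }\theta\in(0,1). \tag{1}$$

*(b) Consider problems in which $S$ is the closure of its interior, $k$ is lower semicontinuous, and a finite sequence of trials from $s_0$ reaches $\mathcal G$ with positive probability. The sampler reaches $\mathcal G$ almost surely in every such problem if and only if*

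$$\sum_n\theta^{m_n}=\infty\quad\text{for every }\theta\in(0,1). \tag{2}$$

*Proof.* The two conditions differ because optimality can require a particular vertex, which is expanded at a rate of about $1/n$. Completeness requires only some vertex in a neighborhood. We prove the two directions of (a), and then (b).

**Claim 2.1:** Suppose $k\le\bar k$, $s_0$ is interior, and (1) holds. Let $v$ be the vertex born at time $i$, and let $E$ be a set of steps determined by $\mathcal F_i$ with $P(v,E)>0$. Then $v$ almost surely acquires a step in $E$.

**Proof of Claim 2.1:** Condition on $\mathcal F_i$ and choose $0<\theta<P(v,E)$. Let $R_n$ be the distance from $v$ to the other vertices of $T_n$, truncated at $1$. Almost surely $R_i>0$ and $v$ is a density point of $S$. By (F1)–(F3), it suffices to prove that

$$\Sigma:=\sum_{n>i}\theta^{m_{n+1}}R_n^d=\infty\quad\text{almost surely.}$$

We follow the usual proof of Jeulin's lemma [4]. By (F1), for $r<R_i$,

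$$\Pr(R_n\le r)\le nm_n\bar k\omega r^d.$$

Suppose $H=\{\Sigma\le L\}$ has probability $p>0$ for some finite $L$, and put $\eta=p/(2\bar k\omega)$. For all large $n$, the event $H\cap\{R_n^d>\eta/(nm_n)\}$ has probability at least $p/2$. Since $m_n\le2^{m_{n+1}}$,

$$L\ge\mathbb E[\Sigma\mathbf 1_H]\ge\frac{p\eta}{2}\sum_{n\text{ large}}\frac{(\theta/2)^{m_{n+1}}}{n}=\infty.$$

This is a contradiction. Q.E.D.

The argument of Claim 1.3 now proves sufficiency in (a).

**Claim 2.2:** Suppose $k\le\bar k$, $B(s_0,4r)\subset S$, and $k\ge b>0$ on $B(s_0,4r)^2$. For $\ell>0$ put $\vartheta=1-P(s_0,S\cap B(s_0,\ell))$. If $\sum_n\vartheta^{m_n}/n<\infty$, the root almost surely has finitely many children outside $B(s_0,3\ell)$.

**Proof of Claim 2.2:** Choose $0<\delta\le r$ with $\bar k\omega\delta^d\le1/2$, and write $m=m_n$. Let $y\in B(s_0,r)$. A target $x\in B(y,\delta m^{-1/d})$ lies in $B(s_0,2r)$, so it expands some $v\in B(s_0,4r)$. Given this target, the density of the new vertex at $y$ is

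$$m\,k(v,y)\big(1-P(v,S\cap B(x,|x-y|))\big)^{m-1}\ge mb\Big(1-\frac1{2m}\Big)^{m-1}\ge\frac{mb}2.$$

Integrate over $x$. Whatever the past, the new vertex has density at least $b\omega\delta^d/(2|S|)$ on $B(s_0,r)$. This bound does not depend on $m$.

A target $x$ expands the root only if $B(x,|x-s_0|)$ contains no vertex. The intersection of this ball with $B(s_0,r)$ contains a ball of diameter $\min(|x-s_0|,r)$. At iteration $n$, it is therefore empty with probability at most

$$\exp\big(-c(n-1)\min(|x-s_0|,r)^d\big)$$

for a constant $c>0$. Integrating over $x$, the root is expanded with probability $O(1/n)$. It is expanded by a target outside $B(s_0,\ell)$ with exponentially small probability.

If the target and at least one successful trial lie in $B(s_0,\ell)$, the outcome that is kept lies in $B(s_0,3\ell)$. So the root acquires a child outside that ball at iteration $n$ with probability $O(\vartheta^{m_n}/n+e^{-c'n})$. These probabilities are summable. Q.E.D.

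Suppose (1) fails at $\theta$. Let $S$ be the closed unit ball, let $s_0=0$, and draw $s'\sim\mathcal N(s,\sigma^2I)$. Take $\ell=1/6$, and take $\sigma$ small enough that $\vartheta\le\theta$. Let $\mathcal G=\{s\in S:|s|>1/2\}$, and charge $K+|s_K|$ for a $K$-step path ending at $s_K\in\mathcal G$.

Then $J^*=3/2$, and paths with two or more steps cost more than $5/2$. By Claim 2.2 the tree has finitely many one-step solutions, each costing more than $3/2$. Hence $\lim_nJ_n>J^*$ almost surely. This proves (a).

**Claim 2.3:** Condition (2) is necessary and sufficient in (b).

**Proof of Claim 2.3:** For sufficiency we use the ball argument of [9]. Put $O_0=\mathcal G$ and $O_{j+1}=\{s:P(s,O_j)>0\}$. The root lies in some $O_K$. By Fatou's lemma, $P(\cdot,O_j)$ is lower semicontinuous.

If a vertex $v$ lies in $O_{j+1}$, there are thus $r,\theta>0$ such that $P(\cdot,O_j)\ge\theta$ on $S\cap B(v,2r)$. The set $S\cap B(v,r)$ has positive measure, and every target in it expands a vertex in $B(v,2r)$. Each later iteration therefore adds a vertex in $O_j$ with conditional probability at least $c\theta^{m_n}$, for some $c>0$. Apply (F3) and induction.

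For necessity, let $S=[0,2]\cup[5,6]$, $s_0=2$ and $\mathcal G=[5,6]$. From $s$, the next state is uniform on $\mathcal G$ with probability $\theta(1-s)_+$, and otherwise uniform on $[0,2]$. The density is continuous on $S^2$, and the goal is reachable in two steps.

Until the goal is reached, targets in $\mathcal G$ expand the root, which cannot jump to $\mathcal G$. For targets in $[0,2]$, every outcome in $[0,2]$ beats every outcome in $\mathcal G$. So the goal is ever reached with probability at most $\sum_n\theta^{m_n}$. If this sum is finite for one value of $\theta$, it tends to zero as $\theta\downarrow0$. Q.E.D. ∎

The loss of optimality is not peculiar to the example. If $m_n/\log\log n\to\infty$, Claim 2.2 applies to every $\ell>0$ in every problem satisfying its density bounds.

### 5.3 The rate of convergence

A *rollout tree* of width $L$ and depth $K$ starts at $s_0$, runs $L$ independent trials from every node of depth less than $K$, and keeps all successful ones. It makes no use of geometry.

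We now take $m_n=m$ constant and assume the following.

**(R1)** $k\le\bar k$, and there is $c_0>0$ with $|S\cap B(s,r)|\ge c_0r^d$ for all $s\in S$ and $r\le\operatorname{diam}S$.

**(R2)** Either $m=1$, or every trial fails with probability at least $\varphi>0$. Put $\varphi_m=\varphi^{m-1}$, with $\varphi_1=1$.

**(R3)** There are $r,b>0$, points $o_1=s_0,o_2,\dots,o_M$, and Borel sets $W_1,\dots,W_M$ with union $S$, such that $B(o_j,3r)\subset S$ and $k\ge b$ on $B(o_j,3r)\times W_j$. For each $j>1$, the ball $B(o_j,r)$ lies in some $W_i$ with $i<j$.

Sec. 6.1 verifies these conditions for a pushing problem with obstacles.

**Theorem 3 (Equivalent search width).** *Assume (D) and (R1)–(R3), and fix $K$. There are $c,C>0$ such that, for all large $n$, the sampler can be coupled with rollout trees $\mathcal R^-$ and $\mathcal R^+$ of depth $K$ and widths $\lfloor c\log n\rfloor$ and $\lceil C\log n\rceil$ so that*

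$$\Pr\big(\mathcal R^-\subset T_n^{\le K}\subset\mathcal R^+\big)\ge1-n^{-c}.$$

*Here $T_n^{\le K}$ is $T_n$ truncated at depth $K$.*

*Proof.* We bound the number of expansions of a vertex from above and below, and then construct the coupling.

**Claim 3.1:** For some constant $C'$, with probability $1-O(1/n)$, no vertex is expanded more than $C'\log n$ times by iteration $n$.

**Proof of Claim 3.1:** The law of the step added at $v$ dominates $\varphi_mP(v,\cdot)$, because all trials after the first may fail. Once $B(o_j,r)$ contains a vertex, every target in that ball expands a vertex in $B(o_j,3r)$. From then on, the new vertex has conditional density at least

$$q=\varphi_mb\omega r^d/|S|$$

on $W_j$. Let $\tau$ be the first time at which all the balls $B(o_j,r)$ contain vertices. By (R3), $\tau$ is dominated by a sum of $M$ geometric variables, so $\tau=O(\log n)$ with probability at least $1-1/n$. After $\tau$, the density bound $q$ holds throughout $S$.

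Fix a vertex $v=V_i$ with $i\le n$, and work from time $\max(i,\tau)$. Put $\Delta=\operatorname{diam}S$. For each integer $0\le j\le(3/d)\log_2n$, partition the shell

$$\{x\in S:2^{-j-1}\Delta<|x-v|\le2^{-j}\Delta\}$$

into $O(1)$ cells of diameter at most $2^{-j-1}\Delta$. There are at most $M_n=O(\log n)$ cells in all. A target in a cell that contains a vertex cannot expand $v$. The part of $S$ outside the shells has volume $O(n^{-3})$, so it receives a further target by time $n$ with probability $O(n^{-2})$.

Let $\xi_t$ and $\zeta_t$ indicate that $X_t$ and $V_t$, respectively, fall in a cell that contains no vertex at time $t-1$. Then $\sum_t\zeta_t\le M_n$, and

$$\mathbb E[\zeta_t\mid\mathcal F_{t-1}]\ge q|S|\,\mathbb E[\xi_t\mid\mathcal F_{t-1}].$$

Define $\lambda>0$ by $e^\lambda-1=(1-e^{-1})q|S|$. For $\xi,\zeta\in\{0,1\}$,

$$e^{\lambda\xi-\zeta}\le1+(e^\lambda-1)\xi-(1-e^{-1})\zeta.$$

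Thus $\exp\sum_t(\lambda\xi_t-\zeta_t)$ is a supermartingale, and $\Pr(\sum_t\xi_t\ge L)\le e^{M_n-\lambda L}$. This is at most $n^{-2}$ for a suitable $L=O(\log n)$. Take a union bound over $i$, and add the at most $\tau$ earlier expansions. Q.E.D.

Label the root by the empty word. If the $j$th expansion of the vertex labeled $w$ creates a child, label that child $wj$.

**Claim 3.2:** There are $c',c''>0$ such that the following holds for $L=\lfloor c'\log n\rfloor$, with probability $1-O(n^{-c''})$. Every vertex ever created with a label in $\{1,\dots,L\}^h$, $h<K$, is born and expanded at least $L$ times by iteration $n$.

**Proof of Claim 3.2:** Fix a label $w$, and suppose its vertex is born at time $\tau_w$. For $t\ge\tau_w$, let $D_t$ count its expansions through time $t$. Let $R_t$ be its distance to the other vertices, with $R_t=\operatorname{diam}S$ if there are none. Put

$$U_t=R_t^{-d},\qquad\Lambda_t=U_t+t.$$

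With $\alpha=c_02^{-d}/|S|$ and $\beta=m\bar k\omega$, facts (F1) and (F2) give

$$\Pr(D_{t+1}>D_t\mid\mathcal F_t)\ge\frac{\alpha}{U_t},\qquad\Pr(U_{t+1}>u\mid\mathcal F_t)\le\frac\beta u\quad(u\ge U_t).$$

Let $\eta=\min\{1/2,\ \alpha/(2+4\beta)\}$. Then

$$\mathbb E[\Lambda_{t+1}^\eta-\Lambda_t^\eta\mid\mathcal F_t]\le\eta\Lambda_t^{\eta-1}+\int_{U_t}^\infty\eta u^{\eta-1}\frac\beta u\,du\le\eta(1+2\beta)\frac{\Lambda_t^\eta}{U_t}\le\frac\alpha2\,\frac{\Lambda_t^\eta}{U_t}.$$

Since $\Lambda_t$ increases,

$$2^{-(D_{t+1}-D_t)}\Lambda_{t+1}^\eta\le\Lambda_{t+1}^\eta-\tfrac12\Lambda_t^\eta\mathbf 1\{D_{t+1}>D_t\}.$$

Together these inequalities show that $2^{-D_t}\Lambda_t^\eta$ is a supermartingale from time $\tau_w$.

We next bound its initial value. The iteration at which $w$ can be created is determined before that iteration's trials are drawn. If this iteration is at most $N$, at most $N$ vertices already exist. Hence

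$$\Pr(\tau_w\le N,\ U_{\tau_w}>u)\le\beta N/u.$$

Integrating gives $\mathbb E[\Lambda_{\tau_w}^\eta\mathbf 1\{\tau_w\le N\}]=O(N^\eta)$, uniformly in $w$. The same bound holds for the root when $N\ge1$. Since $\Lambda_{N'}\ge N'$, Markov's inequality yields, for $N'\ge N$,

$$\Pr(\tau_w\le N,\ D_{N'}<L)=O\big(2^L(N/N')^\eta\big).$$

Take $N_h=\lfloor n^{h/K}\rfloor$ and $L=\lfloor\frac{\eta}{2K}\log_2n\rfloor$. Apply the last bound with $(N,N')=(N_h,N_{h+1})$ to each label in $\{1,\dots,L\}^h$, $h<K$. The total exceptional probability is $O(L^Kn^{-\eta/(2K)})$. Outside this event, induction on $h$ shows that each such vertex is born by time $N_h$ and expanded $L$ times by time $N_{h+1}\le n$. Q.E.D.

**Claim 3.3:** The coupling in the theorem exists.

**Proof of Claim 3.3:** Draw all trials in advance. Attach to the root an infinite sequence of independent blocks of $m$ trials, and do the same recursively at every successful outcome. Let the sampler use a vertex's $j$th block at its $j$th expansion. This does not change its law, since each block is unexamined until it is used.

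The first $\lceil C'\log n\rceil$ blocks at each node form a rollout tree of width $m\lceil C'\log n\rceil$. On the event of Claim 3.1, it contains $T_n^{\le K}$.

Call a block *clean* if all its trials after the first fail. A block is clean with probability at least $\varphi_m$, independently of its first trial. With $L$ from Claim 3.2, keep at each node the first trials of the first $\lfloor\varphi_mL/2\rfloor$ clean blocks. These form a rollout tree.

At each node, these blocks are among the first $L$ except with probability $e^{-\varphi_mL/8}$, by Chernoff's bound. There are at most $KL^K$ nodes of depth less than $K$. Whenever the sampler uses a clean block, it adds that block's first trial if the trial succeeds. By Claim 3.2, this rollout tree is therefore contained in $T_n^{\le K}$, except with polynomially small probability. Decreasing $c$ and increasing $C$ gives the stated form. Q.E.D. ∎

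**Corollary 2 (Exact order of the gap).** *Assume the hypotheses of Thm. 3, with $J^*$ finite. Suppose there are $K$ and $\kappa,c_1,C_1>0$ such that, for all small $\varepsilon$:*

*(i) the first step of every path of cost at most $J^*+\varepsilon$ lies in a set $E$ with $P(s_0,E)\le C_1\varepsilon^\kappa$;*

*(ii) $J\le J^*+\varepsilon$ on a product $E_1\times\dots\times E_K$, where $P(s_0,E_1)\ge c_1\varepsilon^\kappa$, and $P(s,E_j)\ge c_1\varepsilon^\kappa$ whenever $s$ is the end of a step in $E_{j-1}$.*

*Then $(\log n)^{1/\kappa}(J_n-J^*)$ is bounded away from zero and infinity in probability.*

*Proof.* A rollout tree of width $L$ has a first step in $E$ with probability at most $C_1L\varepsilon^\kappa$. It has a path in $E_1\times\dots\times E_K$ with probability at least $1-Ke^{-c_1L\varepsilon^\kappa}$. By Thm. 3, with new constants,

$$1-Ke^{-c\varepsilon^\kappa\log n}-n^{-c}\le\Pr(J_n\le J^*+\varepsilon)\le C\varepsilon^\kappa\log n+n^{-c}.$$

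Set $\varepsilon=x(\log n)^{-1/\kappa}$ and take $x$ small or large. ∎

## 6 Examples

### 6.1 Pushing and the pendulum

The two-mode system of [18, Sec. 6.1] moves by a Gaussian mixture rotated through a chosen angle. Before collision checking, its action-averaged density is continuous and positive. Let the free space $S$ be a polygon with polygonal holes and connected interior. Let $s_0$ be interior, and check collisions along straight segments.

Condition (R1) is immediate. Condition (R2) holds because a trial leaves $S$ with probability bounded below. For (R3), take as the sets $W_j$ a small disc around $s_0$, the triangles of a triangulation, and small discs across shared edges. Order them, starting from the disc around $s_0$, so that the interior of each meets that of an earlier one. Place $B(o_j,3r)$ in this overlap. Each $W_j$ is convex, so $k$ is bounded below on $W_j\times W_j$.

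For any fixed $m$, the sampler is therefore asymptotically optimal by Thm. 2(a), and Thm. 3 applies. Suppose also that the cost depends only on the states, and that all nearly optimal paths have the same number of steps and lie near a single nondegenerate smooth minimum with positive clearance. Then the sets in Corollary 2 can be taken to be discs of radius proportional to $\sqrt\varepsilon$. Thus $\kappa=1$, and the gap is of order $1/\log n$.

Next consider the deterministic pendulum $\ddot q=u-\sin q$, with $(q,\dot q)$ in a planar box and $u$ in an interval. The Jacobian determinant of the endpoint with respect to $(t,u)$ is

$$\dot q(0)\,t+\tfrac12\big(u-\sin q(0)\big)t^2+O(t^3).$$

From every state, this is nonzero for a suitable $u$ and small $t>0$. By Corollary 1, the unmodified kinodynamic RRT of [9] is asymptotically optimal for the pendulum from almost every start.

### 6.2 Importance of the density

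An actuator with a dead zone can make the sampler suboptimal from an open set of starts. Let $S=[-10,10]^2$, $A=[1,9]\times[-2,2]$ and $m_n=1$, with

$$s'=s+\big(a_1,\ \operatorname{sign}(a_2)(|a_2|-1)_+\big).$$

Take any $s_0\in(0,0.1)\times(-1,1)$. The goal is the set of states with first coordinate at least $5$, and each action costs $|a|^2$.

A solution with at most four steps costs at least $4.9^2/4>6$, and every step costs at least $1$. Hence $J^*=5$. A solution of cost less than $6$ has exactly five steps, all horizontal. Its vertices of depths $2$ to $5$ lie on the segment $I=s_0+[2,6]\times\{0\}$. We show that the tree contains only finitely many such paths.

Every target in $B(s_0,1/2)$ expands the root. The resulting child is uniform on $s_0+[1,9]\times\{0\}$ or on $s_0+[1,9]\times[-1,1]$, with equal probabilities. Put $\varepsilon=n^{-0.95}$ and $\delta=n^{-0.48}$. A union bound over grids and the Borel–Cantelli lemma show that, almost surely for all large $n$, every subsegment of length $\varepsilon$ in the first set contains a vertex. So does every axis-parallel square of side $\delta$ in the second.

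A vertex $v\in I$ then has neighbors on the line within $2\varepsilon$ on both sides. Its Voronoi cell thus extends at most $\varepsilon$ horizontally. There is also a vertex $w$ with $w-v\in[0,\delta]\times[\delta,2\delta]$. Every $x$ in the cell satisfies $(x-v)\cdot(w-v)\le|w-v|^2/2$, so the cell extends at most $4\delta$ upward. The same holds downward. Its area is at most $16\varepsilon\delta\le n^{-7/5}$ for large $n$.

Let $N_j(n)$ count the vertices of $T_n$ of depth $j$ whose path lies on $I$ from depth $2$ onward. For large $n$, the conditional probability that $N_{j+1}$ increases at the next iteration is at most $N_j(n)n^{-7/5}$. Starting from $N_2(n)\le n$, fact (F3) gives, almost surely,

$$N_3(n)=O(n^{3/5}),\qquad N_4(n)=O(n^{1/5}),\qquad N_5(n)=O(1).$$

Each of the finitely many five-step paths costs more than $5$ almost surely. Hence $\lim_nJ_n>J^*$ almost surely.

Adding independent noise with a bounded density, however small its support, restores optimality by Thm. 2(a).

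### 6.3 Exceptional starting states

The null set in Thm. 1 cannot be dropped when $k$ is unbounded. Let $S=[-1,1]$, $s_0=0$, $m_n=1$ and $k(s,s')=\frac14|s'|^{-1/2}$. A target $x$ expands the root only if no vertex lies between $0$ and $x$. At iteration $n+1$, the root is therefore expanded with probability at most

$$\int_0^1\big(1-\tfrac12\sqrt x\big)^n\,dx=O(n^{-2}).$$

The root has finitely many children almost surely. The sampler is then suboptimal for the cost $K+|s_K|$ and the goal used in the proof of Thm. 2(a).

## 7 Conclusion

When transitions have a density, the RRT that BOIDP uses only to generate states also finds asymptotically optimal paths. Nearest-neighbor selection does not prevent this. What prevents it is steering, and order $\log\log n$ trials per extension already amount to too much steering. The convergence is logarithmic, so cost-aware planners are still needed for speed.

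For deterministic systems whose single-segment endpoints have no density, Sec. 6.2 shows that optimality can fail. Whether it holds for all accessible analytic systems with one segment per edge remains open.
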